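\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Decentralized Quadratically Approximated ADMM\\ Has the Linear Rate of Exact ADMM\\ Under a First-Step Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus optimization with the decentralized quadratically approximated ADMM (DQM), which replaces each local minimization of decentralized ADMM (DADMM) by one Newton step. The existing guarantee for DQM needs Hessian eigenvalues in an interval $[m,M]$ with $m>0$, a nonbipartite graph, and a penalty of order $M^2/m$. It recovers the rate coefficient of DADMM only in the limit. We replace these requirements by one test on the first step. For convex costs with $L$-Lipschitz Hessians and the usual initialization, the test holds when the penalty satisfies $c\,d_{\min}\geq7\sqrt{L\|\nabla f(x_0)\|}$, where $d_{\min}$ is the smallest degree. DQM then stays close to the DADMM path at all times and inherits its linear rate from the first iteration, with no loss in the exponent and with a prefactor independent of the conditioning and of the network. The test is sharp up to an absolute constant on every connected graph. When the Hessians are bounded, a local safeguard without parameters extends the result to every penalty and every starting point, after a finite transient.
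\end{abstract}

\section{Introduction}\label{sec:intro}

In consensus optimization, the $n\geq2$ nodes of a connected network look for a common decision while communicating only along edges. Node $i$ holds a convex cost $f_i:\reals^p\to\reals$, and the task is to find
\begin{equation}\label{eq:problem}
\tilde x^*\in\operatorname*{argmin}_{\tilde x\in\reals^p}\ \sum_{i=1}^n f_i(\tilde x).
\end{equation}
Estimation in sensor networks and learning from data stored on separate machines are typical instances.

The decentralized alternating direction method of multipliers (DADMM) solves \eqref{eq:problem} for every penalty $c>0$. Its rate is linear if $mI\preceq\nabla^2f_i\preceq MI$ with $m>0$ \cite{Shi}, and asymptotically linear if the total Hessian is positive definite at the solution \cite{Iutzeler}. Each iteration, however, contains a convex minimization at every node. Mokhtari, Shi, Ling, and Ribeiro \cite{DQM,DQMjournal} replace this minimization by one Newton step and call the resulting method DQM. For Lipschitz Hessians, they show that an energy contracts by a factor $1/(1+\delta_k)$ at step $k$, where $\delta_k$ tends to the DADMM coefficient of \cite{Shi}. Their condition on the penalty is $c>\zeta_k^2/(m\gamma_u^2)$ at every step. Here $\zeta_k\leq2M$ depends on the trajectory, and $\gamma_u$ is a graph constant that vanishes on bipartite graphs. The form that can be checked in advance is
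\begin{equation}\label{eq:old}
c>4M^2/(m\gamma_u^2),
\end{equation}
and it restricts their coefficient to $\delta_k<(m/M)^2$.

Later second-order methods add a proximal term to the Newton step. ESOM \cite{ESOM} and Newton tracking \cite{NT} converge linearly for strongly convex costs, the latter with a proximal weight above $4M^2/m$. SoPro \cite{SoPro} allows restricted strong convexity, and DRUID \cite{DRUID} has sublinear guarantees for convex costs with Lipschitz gradients. Sublinear and linear rates for centralized ADMM with generalized Newton steps appear in \cite{GeNI}. As far as we know, none of these analyses shows that the rate of the exact method is retained from the first iteration under a condition free of $m$ and $M$.

We prove such a result for unmodified DQM. It assumes convexity, Lipschitz Hessians, and a test on the first step that involves neither $m$, $M$, the spectrum of the graph, nor the distance to the solution. The main tool is an inequality that bounds the error of a Newton step by the curvature met along that step. It allows the error to be charged to the decrease of a residual, where \cite{DQM} charges it to strong convexity.

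Several ingredients have precedents. Testing the first step is in the spirit of Kantorovich's theorem on Newton's method. The scale $\sqrt{L\|\nabla f\|}$ is that of gradient-regularized Newton methods \cite{Mishchenko,DN}, which recompute it at every step. Residual monotonicity for exact ADMM is due to He and Yuan \cite{HeYuan}, and convergence under summable errors to Eckstein and Bertsekas \cite{EB}. Our inequality comes from applying the classical gradient bound for nonnegative functions \cite{Glaeser} to a Bregman divergence. Our safeguard is a trust region \cite{CGT} whose radius is updated through this inequality.

We first recall DADMM (Section \ref{sec:dadmm}) and then describe DQM and its safeguard (Section \ref{sec:dqm}). We state the convergence results (Section \ref{sec:analysis}), and close with logistic regression and with examples showing that the test is sharp (Section \ref{sec:examples}). All proofs are in the appendices.

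\section{DADMM: The Exact Iteration}\label{sec:dadmm}

Stack the local copies as $x=[x_1;\dots;x_n]$ and let $f(x):=\sum_if_i(x_i)$. Let $d_i$ be the degree of node $i$. Let $D$ and $W$ be the degree and adjacency matrices of the undirected network, each taken in Kronecker product with $I_p$. The unoriented and oriented Laplacians $L_u:=D+W$ and $L_o:=D-W$ are positive semidefinite. We write $\|v\|_A^2:=v^TAv$ and
\[
P:=cL_u,\qquad Q:=cL_o,\qquad S:=P+Q=2cD,\qquad s_i:=2cd_i,\qquad s:=2cd_{\min}.
\]
The kernel of $Q$ consists of the consensus vectors, whose blocks are all equal.

Once the edge variables are eliminated as in \cite{Shi,DQM}, the state is a pair $u=(x,\phi)$ in $\U:=\reals^{np}\times\operatorname{range}(Q)$. One DADMM iteration maps $u$ to the pair $Tu=(x',\phi')$ given by
\begin{equation}\label{eq:dadmm}
\nabla f(x')+\phi'+P(x'-x)=0,\qquad \phi'=\phi+Qx'.
\end{equation}
Thus $x'$ is the unique solution of $\nabla f(x')+Sx'=Px-\phi$, a nonlinear system that splits across nodes. The optimal states form the set
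\[
\U^*:=\{(x,\phi)\in\U:\ Qx=0,\ \nabla f(x)+\phi=0\}.
\]
They are fixed by $T$, and their primal parts are the stacked solutions of \eqref{eq:problem}. We equip $\U$ with the norm
\[
\tn{u}^2:=\|x\|_S^2+\|\phi\|_{Q^\dagger}^2,
\]
where $Q^\dagger$ is the pseudoinverse, and write $\dist(u)$ for the distance to $\U^*$ in this norm. When $\U^*=\{u^*\}$, the energy used in \cite{Shi,DQM} is
\[
V(u):=\tfrac12\|x-x^*\|_P^2+\tfrac12\|\phi-\phi^*\|_{Q^\dagger}^2=\tfrac12\tn{u-u^*}^2-\tfrac12\|x\|_Q^2 .
\]
The constants $\gamma_u^2$ and $\Gamma_u^2$ of those papers are the smallest and largest eigenvalues of $2L_u$, and $\gamma_o^2$ is the smallest nonzero eigenvalue of $2L_o$.

\section{DQM: The Quadratically Approximated Iteration}\label{sec:dqm}

Let $H_k:=\nabla^2f(x_k)$ and $\Delta_k:=x_{k+1}-x_k$. From $u_0\in\U$, DQM generates states $u_k=(x_k,\phi_k)$ by linearizing the gradient in \eqref{eq:dadmm},
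\begin{equation}\label{eq:dqm}
\nabla f(x_k)+H_k\Delta_k+\phi_{k+1}+P\Delta_k=0,\qquad\phi_{k+1}=\phi_k+Qx_{k+1}.
\end{equation}
This is the recursion of \cite[Proposition 1]{DQM}. With $g_k:=\nabla f(x_k)+\phi_k+Qx_k$, the step $\Delta_{i,k}$ of node $i$ minimizes
\[
q_{i,k}(v):=g_{i,k}^Tv+\tfrac12v^T\big(\nabla^2f_i(x_{i,k})+s_iI\big)v.
\]
The change in the gradient, the linearization error, and the curvature along the step are
\[
y_k:=\nabla f(x_{k+1})-\nabla f(x_k),\qquad e_k:=y_k-H_k\Delta_k,\qquad b_{i,k}:=\Delta_{i,k}^Ty_{i,k}\geq0.
\]
We measure the size of iteration $k$ by the residual $r_k\geq0$, where
\begin{equation}\label{eq:residual}
r_k^2:=\|x_{k+1}\|_Q^2+\|\Delta_k\|_P^2+\tfrac12\|\Delta_k\|_Q^2 .
\end{equation}

Our main theorem concerns \eqref{eq:dqm} as it stands. Because this recursion can cycle when $c$ is small, we also consider the guarded version in Algorithm \ref{alg}. The guard rejects no step, and it needs no additional communication, gradient, or Hessian. With infinite initial radii, the guarded method is DQM until the condition in Step 5 occurs at some node.

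\begin{algorithm}[h]
\caption{Guarded DQM at node $i$, with neighbor set $\mathcal N_i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_{i,0}$, $\phi_{i,0}$, and a radius $\tau_i$ (by default $\tau_i=\infty$).
\FOR{$k=0,1,2,\dots$}
\STATE Set $\Delta_{i,k}=\operatorname{argmin}\{q_{i,k}(v):\|v\|\leq\tau_i\}$ and $x_{i,k+1}=x_{i,k}+\Delta_{i,k}$.
\STATE Send $x_{i,k+1}$ to the nodes in $\mathcal N_i$ and receive their iterates.
\STATE Set $\phi_{i,k+1}=\phi_{i,k}+c\sum_{j\in\mathcal N_i}(x_{i,k+1}-x_{j,k+1})$.
\STATE If $4\|e_{i,k}\|^2>s_ib_{i,k}$, replace $\tau_i$ by $\|\Delta_{i,k}\|/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

This section compares DQM with DADMM on the same problem and with the same penalty. We work under two assumptions.

\begin{assumption}\label{as:convex}
Each $f_i$ is convex and twice differentiable, and \eqref{eq:problem} has a solution.
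\end{assumption}

\begin{assumption}\label{as:lip}
There is $L>0$ such that $\|\nabla^2f_i(v)-\nabla^2f_i(v')\|\leq L\|v-v'\|$ for all $i$ and all $v,v'\in\reals^p$.
\end{assumption}

The Hessians may be singular or unbounded, the solution need not be unique, and the graph may be bipartite. Assumption \ref{as:lip} alone gives the Taylor bound $\|e_{i,k}\|\leq\frac L2\|\Delta_{i,k}\|^2$. Convexity adds a second bound, which is stronger when the cost is nearly flat along the step.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:convex} and \ref{as:lip}, for all $z,v\in\reals^p$,
\[
\big\|\nabla f_i(z+v)-\nabla f_i(z)-\nabla^2f_i(z)v\big\|^2\leq4L\|v\|\ v^T\big(\nabla f_i(z+v)-\nabla f_i(z)\big).
\]
In particular, $\|e_{i,k}\|^2\leq4L\|\Delta_{i,k}\|\,b_{i,k}$.
\end{lemma}

To state the test and the main result, define
\[
\ell:=\frac{L}{(2cd_{\min})^{3/2}},\qquad\theta:=\sqrt{\ell r_0},\qquad C(t):=\exp\big(100t+2(100t)^2\big).
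\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold, and suppose that the first step of DQM satisfies
\begin{equation}\label{eq:test}
\theta\leq1/12.
\end{equation}
Let $u^*\in\U^*$ be nearest to $u_0$, let $R:=\tn{u_0-u^*}$, and let $\mathcal B:=\{u\in\U:\tn{u-u^*}\leq2R\}$.
\begin{itemize}
\item[(a)] The iterates remain in $\mathcal B$ and converge to a point of $\U^*$. For $k\geq1$,
\[
\|\nabla f(x_{k+1})+\phi_{k+1}\|_{S^{-1}}^2+\|x_{k+1}\|_Q^2\leq5R^2/k.
\]
\item[(b)] The DQM and DADMM paths from $u_0$ satisfy $\tn{u_k-T^ku_0}\leq9\theta R$ for all $k\geq0$.
\item[(c)] Let $N:\U\to\reals$ be $K$-Lipschitz in $\tn{\cdot}$, with $N\geq\dist$. Suppose that DADMM satisfies $N(Tu)\leq\rho N(u)$ on $\mathcal B$ for some $\rho\in[2^{-1/2},1)$. Then DQM satisfies
\begin{equation}\label{eq:transfer}
N(u_k)\leq C(K\theta)\,\rho^k\,N(u_0)\qquad\text{for all }k\geq0.
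\end{equation}
\end{itemize}
\end{thm}

Part (c) says that a Lyapunov function proving the rate $\rho$ for DADMM proves the same rate for DQM. The prefactor does not depend on $\rho$, so it does not grow as the problem or the network becomes ill conditioned. We have not optimized the constants. The prefactor is very large at $\theta=1/12$, is below $3$ when $K\theta\leq1/200$, and tends to $1$ as $\theta\to0$.

The test can be guaranteed before the run. If $x_0$ is a consensus vector and $\phi_0=0$, then $(S+H_0)\Delta_0=-\nabla f(x_0)$ and $r_0^2\leq\frac32\|\Delta_0\|_S^2\leq\frac32\|\nabla f(x_0)\|^2/s$. Hence $\theta\leq0.56\sqrt{L\|\nabla f(x_0)\|}/(cd_{\min})$, and \eqref{eq:test} follows from
\begin{equation}\label{eq:apriori}
c\,d_{\min}\geq7\sqrt{L\|\nabla f(x_0)\|}.
\end{equation}
The norm here is that of the stacked gradient, so it typically grows with $n$.

The next corollary specializes \eqref{eq:transfer} to the setting of \cite[Theorem 1]{DQM}.

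\begin{corollary}\label{cor:strong}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $mI\preceq\nabla^2f_i\preceq MI$ with $m>0$. For any $\mu>1$, let
\begin{equation}\label{eq:delta}
\delta:=\min\left\{\frac{(\mu-1)\gamma_o^2}{\mu\Gamma_u^2},\ \frac{m}{\frac c4\Gamma_u^2+\frac\mu c\,mM\gamma_o^{-2}}\right\}.
\end{equation}
Then, for all $k\geq0$,
\[
V(u_k)\leq\frac{C(\sqrt2\theta)^2}{(1+\delta)^k}\,\frac{R^2}2,\qquad
\|x_k-x^*\|^2\leq\frac{C(\sqrt2\theta)^2}{(1+\delta)^k}\,\frac{R^2}{c\,d_{\min}}.
\]
If $x_0$ is a consensus vector, then $R^2/2=V(u_0)$.
\end{corollary}

The limit of $\delta_k$ in \cite{DQM} is \eqref{eq:delta} with $M^2$ in place of $mM$. Corollary \ref{cor:strong} therefore gives at least that limiting coefficient from $k=0$, as an R-linear bound in place of a contraction at each step. The factor $mM$ comes from the standard use of cocoercivity for exact ADMM; see \cite{DengYin}. For a fixed graph and $c=\sqrt{mM}$, the coefficient \eqref{eq:delta} has order $\sqrt{m/M}$, against at most $(m/M)^2$ under \eqref{eq:old}.

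Strong convexity is not needed for the comparison. It is enough to know how long DADMM takes to halve its error.

\begin{corollary}\label{cor:halving}
Under the hypotheses of Theorem \ref{thm:main}, let $J\geq2$ be an integer such that $\dist(T^Ju)\leq\frac12\dist(u)$ on $\mathcal B$. Then
\[
\dist(u_k)\leq2C(2\theta)\,2^{-k/J}R\qquad\text{for all }k\geq0.
\]
Such a $J$ exists whenever $\sum_i\nabla^2f_i(\tilde x^*)\succ0$.
\end{corollary}

Any iterate can serve as $u_0$ in these results, and $r_k\to0$ along every convergent run. Consequently, DQM converges if and only if $\ell r_k\leq1/144$ for some $k$. The guard ensures that this eventually happens, whatever the penalty.

\begin{thm}\label{thm:guard}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold, and suppose that $\nabla^2f_i\preceq MI$ for some $M<\infty$. Run Algorithm \ref{alg} with any $c>0$, any $u_0\in\U$, and any initial radii $\tau_i\in[s_i/(16L),\infty]$.
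\begin{itemize}
\item[(a)] There is a finite $k_0$ such that $\ell r_{k_0}\leq1/144$ and the iterates satisfy \eqref{eq:dqm} for all $k\geq k_0$. Theorem \ref{thm:main} and its corollaries thus apply from $u_{k_0}$.
\item[(b)] If also $\nabla^2f_i\succeq mI$ with $m>0$, and the initial radii are $s_i/(16L)$, then one can take
\[
k_0\leq1+2.5\cdot10^5\,\ell^2\Big(3\|x_0\|_Q^2+\sum_i\frac{s_i\|g_{i,0}\|}{8L}\Big)\Big(\frac{c\,d_{\max}}m+\frac{1+M/s}\lambda\Big),
\]
where $\lambda$ is the smallest nonzero eigenvalue of $S^{-1/2}QS^{-1/2}$.
\end{itemize}
\end{thm}

Neither of \eqref{eq:old} and \eqref{eq:test} implies the other, but Theorem \ref{thm:guard} covers unmodified DQM under \eqref{eq:old}. Indeed, $\gamma_u^2\leq2d_{\min}$, so \eqref{eq:old} gives $s_i>4M^2/m$. Then
\[
4\|e_{i,k}\|^2\leq4M^2\|\Delta_{i,k}\|^2\leq(4M^2/m)\,b_{i,k}\leq s_ib_{i,k},
\]
and infinite radii are never reduced.

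\section{Examples}\label{sec:examples}

The experiment in \cite{DQM} is unregularized logistic regression, with costs
\[
f_i(\tilde x)=\sum_{l}\log\big(1+\exp(-a_{il}^T\tilde x)\big),
\]
where $a_{il}$ is a feature vector multiplied by its label. These costs grow at most linearly, so they are not strongly convex and the theorem of \cite{DQM} does not apply to them. The second and third derivatives of $t\mapsto\log(1+e^{-t})$ are at most $1/4$ and $1/10$ in absolute value. The Hessians are therefore bounded, and Assumption \ref{as:lip} holds with $L=\frac1{10}\max_i\sum_l\|a_{il}\|^3$. If a minimizer exists and the features of all nodes together span $\reals^p$, the total Hessian is positive definite. Corollary \ref{cor:halving} then gives linear convergence of DQM under \eqref{eq:apriori}, and Theorem \ref{thm:guard} gives linear convergence of guarded DQM for every $c>0$.

The second example shows that the test can be relaxed by at most a constant factor.

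\begin{proposition}\label{prop:sharp}
For every connected graph with $n\geq2$ and all $c,L>0$, there are strongly convex scalar costs with bounded, $L$-Lipschitz second derivatives, and a state $u_0$ with $\theta\leq3$, from which DQM has period two. Moreover, on two nodes, \eqref{eq:apriori} no longer ensures convergence if $7$ is replaced by $1/7$.
\end{proposition}

\appendices

\section{Proof of Lemma \ref{lem:key}}

Fix $v\neq0$ and regard the Bregman divergence as a function of its base point,
\[
\psi(z):=f_i(z+v)-f_i(z)-\nabla f_i(z)^Tv.
\]
By convexity, $0\leq\psi(z)\leq v^T(\nabla f_i(z+v)-\nabla f_i(z))$ for every $z$. Its gradient is the linearization error,
\[
\nabla\psi(z)=\nabla f_i(z+v)-\nabla f_i(z)-\nabla^2f_i(z)v=\int_0^1\big[\nabla^2f_i(z+tv)-\nabla^2f_i(z)\big]v\,dt.
\]
The integral form shows that $\nabla\psi$ is Lipschitz with constant $\Lambda:=2L\|v\|$. The descent lemma gives
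\[
0\leq\psi\big(z-\nabla\psi(z)/\Lambda\big)\leq\psi(z)-\|\nabla\psi(z)\|^2/(2\Lambda).
\]
Hence $\|\nabla\psi(z)\|^2\leq4L\|v\|\psi(z)$, and the upper bound on $\psi(z)$ finishes the proof. \hfill$\blacksquare$

\section{Two Energy Estimates}

Write $\epsilon_k:=\|e_k\|_{S^{-1}}$ and $b_k:=\sum_ib_{i,k}$. The DQM recursion can be written as
\begin{equation}\label{eq:perturbed}
\nabla f(x_{k+1})+\phi_{k+1}+P\Delta_k=e_k,\qquad\phi_{k+1}=\phi_k+Qx_{k+1}.
\end{equation}
The first lemma is the usual perturbation analysis of ADMM \cite{EB} in our norm.

\begin{lemma}\label{lem:fejer}
The map $T$ is nonexpansive in $\tn{\cdot}$. Any sequence in $\U$ satisfying \eqref{eq:perturbed}, with arbitrary vectors $e_k$, has the following properties.
\begin{itemize}
\item[(i)] $\tn{u_{k+1}-Tu_k}\leq\sqrt2\,\epsilon_k$.
\item[(ii)] For $u^*\in\U^*$ and $t\geq a\geq0$,
\[
X_t:=\Big(\tn{u_t-u^*}^2+\sum_{k=a}^{t-1}\big(\|\Delta_k\|_P^2+\|x_k\|_Q^2\big)\Big)^{1/2}\leq\tn{u_a-u^*}+2\sum_{k=a}^{t-1}\epsilon_k.
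\]
\item[(iii)] If $\sum_k\epsilon_k<\infty$, then $u_k$ converges to a point of $\U^*$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For $v\in\U$, let $(\xi,\psi):=u_k-v$ and $(\xi',\psi'):=u_{k+1}-Tv$. Let $y:=\nabla f(x_{k+1})-\nabla f(x_{k+1}-\xi')$, so that $y^T\xi'\geq0$. Subtracting \eqref{eq:dadmm} from \eqref{eq:perturbed} gives $y+\psi'+P(\xi'-\xi)=e_k$ and $\psi'-\psi=Q\xi'$. Since $\psi'\in\operatorname{range}(Q)$,
\[
2\xi'^T\psi'=2(\psi'-\psi)^TQ^\dagger\psi'=\|\psi'\|_{Q^\dagger}^2-\|\psi\|_{Q^\dagger}^2+\|\xi'\|_Q^2.
\]
Also $2\xi'^TP(\xi'-\xi)=\|\xi'\|_P^2-\|\xi\|_P^2+\|\xi'-\xi\|_P^2$. Together these yield
\begin{equation}\label{eq:star}
\tn{u_{k+1}-Tv}^2+\|\xi'-\xi\|_P^2+\|\xi\|_Q^2+2y^T\xi'=\tn{u_k-v}^2+2e_k^T\xi'.
\end{equation}
The case $e_k=0$ shows that $T$ is nonexpansive.

For (i), take $v=u_k$. Then $\xi=0$ and $\psi'=Q\xi'$, so \eqref{eq:star} gives $2\|\xi'\|_S^2\leq2e_k^T\xi'$. Hence $\|\xi'\|_S\leq\epsilon_k$ and $\tn{u_{k+1}-Tu_k}^2=\|\xi'\|_S^2+\|\xi'\|_Q^2\leq2\epsilon_k^2$.

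For (ii), take $v=u^*$. Then \eqref{eq:star} gives $X_{k+1}^2\leq X_k^2+2\epsilon_kX_{k+1}$, which implies $X_{k+1}\leq X_k+2\epsilon_k$.

For (iii), part (ii) shows that $u_k$ is bounded, $P\Delta_k\to0$, and $Qx_k\to0$. By \eqref{eq:perturbed}, every cluster point lies in $\U^*$. Apply (ii) with $u^*$ a cluster point and with $a\to\infty$ along a subsequence converging to it. This shows that the whole sequence converges.
\end{IEEEproof}

The second lemma uses an energy that does not refer to a solution,
\[
\sigma_k:=\big(r_k^2+2\Delta_k^TH_k\Delta_k\big)^{1/2}\geq r_k.
\]

\begin{lemma}\label{lem:energy}
Suppose that DQM satisfies \eqref{eq:test}, and let $\bar r:=1.02\,r_0$. For $k\geq1$,
\begin{equation}\label{eq:charge}
\sigma_{k+1}\leq\sigma_k\leq\bar r,\qquad\epsilon_k^2\leq6.2\,\ell\sigma_k^2(\sigma_k-\sigma_{k+1}).
\end{equation}
For $k\geq0$,
\begin{equation}\label{eq:next}
\sigma_{k+1}^2\leq\|x_{k+1}\|_Q^2+\|\Delta_k\|_P^2+0.0201\,r_k^2.
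\end{equation}
\end{lemma}

\begin{IEEEproof}
From \eqref{eq:residual} and $L\leq\ell s_i^{3/2}$ we get
\begin{equation}\label{eq:stepsize}
\|\Delta_k\|_S\leq\sqrt2\,r_k,\qquad L\|\Delta_{i,k}\|/s_i\leq\ell\|\Delta_k\|_S.
\end{equation}
The Taylor bound and Lemma \ref{lem:key} give, respectively,
\begin{equation}\label{eq:errors}
\epsilon_k\leq\sum_i\frac{L\|\Delta_{i,k}\|^2}{2\sqrt{s_i}}\leq\frac\ell2\|\Delta_k\|_S^2\leq\ell r_k^2,\qquad\epsilon_k^2\leq4\sqrt2\,\ell r_kb_k.
\end{equation}
Let $\eta_k:=\Delta_{k+1}-\Delta_k$. Subtracting \eqref{eq:dqm} at $k$ from \eqref{eq:dqm} at $k+1$ gives
\begin{equation}\label{eq:diff}
e_k+H_{k+1}\Delta_{k+1}+Qx_{k+2}+P\eta_k=0.
\end{equation}
Take the inner product with $2\Delta_{k+1}$ and use
\begin{align*}
2\Delta_{k+1}^TQx_{k+2}&=\|x_{k+2}\|_Q^2-\|x_{k+1}\|_Q^2+\|\Delta_{k+1}\|_Q^2,\\
2\Delta_{k+1}^TP\eta_k&=\|\Delta_{k+1}\|_P^2-\|\Delta_k\|_P^2+\|\eta_k\|_P^2.
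\end{align*}
The result is
\begin{equation}\label{eq:E1}
\sigma_{k+1}^2+\tfrac12\|\Delta_{k+1}\|_Q^2+\|\eta_k\|_P^2+2e_k^T\Delta_{k+1}=\|x_{k+1}\|_Q^2+\|\Delta_k\|_P^2.
\end{equation}
Define
\[
A_k:=\|\eta_k\|_P^2+\tfrac12\|\Delta_k\|_Q^2+\tfrac12\|\Delta_{k+1}\|_Q^2\geq\tfrac14\|\eta_k\|_S^2.
\]
Since $\Delta_k^TH_k\Delta_k=b_k-e_k^T\Delta_k$, identity \eqref{eq:E1} gives
\begin{equation}\label{eq:E2}
\sigma_k^2-\sigma_{k+1}^2=A_k+2b_k+2e_k^T\eta_k\geq A_k+2b_k-4\epsilon_k\sqrt{A_k}\geq2b_k-4\epsilon_k^2.
\end{equation}
From \eqref{eq:E1}, \eqref{eq:stepsize}, and \eqref{eq:errors} we also obtain
\begin{equation}\label{eq:E3}
\sigma_{k+1}^2\leq\|x_{k+1}\|_Q^2+\|\Delta_k\|_P^2+2\sqrt2\,\ell r_k^2\sigma_{k+1}.
\end{equation}
At $k=0$ the first two terms on the right sum to at most $r_0^2$. Hence $\sigma_1\leq r_0+2\sqrt2\,\ell r_0^2\leq\bar r$.

Now suppose that $\sigma_k\leq\bar r$ for some $k\geq1$. Since $\ell\bar r\leq1.02/144$, the second bound in \eqref{eq:errors} gives $4\epsilon_k^2\leq0.17\,b_k$. By \eqref{eq:E2}, $\sigma_k^2-\sigma_{k+1}^2\geq1.83\,b_k\geq0$. Using \eqref{eq:errors} once more,
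\[
\epsilon_k^2\leq3.1\,\ell\sigma_k(\sigma_k^2-\sigma_{k+1}^2)\leq6.2\,\ell\sigma_k^2(\sigma_k-\sigma_{k+1}).
\]
This proves \eqref{eq:charge} by induction. Finally, \eqref{eq:next} follows from \eqref{eq:E3} because $2\sqrt2\,\ell\bar r\leq0.0201$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{The errors are summable}

Fix $t>a\geq0$, and define $X_t$ as in Lemma \ref{lem:fejer} using the point of $\U^*$ nearest to $u_a$. The distance from $u_t$ to this point is at least $\|x_t\|_Q$. Also $\frac12\|\Delta_k\|_Q^2\leq\|x_k\|_Q^2+\|x_{k+1}\|_Q^2$. Hence
\[
\sum_{k=a}^{t-1}\big(\|x_{k+1}\|_Q^2+\|\Delta_k\|_P^2\big)\leq X_t^2,\qquad\sum_{k=a}^{t-1}r_k^2\leq3X_t^2.
\]
Summing \eqref{eq:next} gives $\sum_{k=a+1}^t\sigma_k^2\leq(1.03X_t)^2$. By \eqref{eq:charge} and the Cauchy--Schwarz inequality,
\[
\sum_{k=a+1}^{t-1}\epsilon_k\leq\Big(6.2\,\ell\sum_{k>a}(\sigma_k-\sigma_{k+1})\Big)^{1/2}\,1.03X_t\leq1.03\sqrt{6.2\,\ell\bar r}\,X_t\leq2.6\,\theta X_t.
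\]
The remaining error satisfies $\epsilon_a\leq\ell\bar rr_a\leq1.02\sqrt3\,\theta^2X_t\leq0.15\,\theta X_t$. Thus $\sum_{k=a}^{t-1}\epsilon_k\leq3\theta X_t$.

Lemma \ref{lem:fejer}(ii) now gives $X_t\leq\dist(u_a)+6\theta X_t$, so $X_t\leq2\dist(u_a)$. Letting $t\to\infty$, we obtain for every $a\geq0$
\begin{equation}\label{eq:tails}
\sum_{k\geq a}\epsilon_k\leq6\theta\dist(u_a),\qquad\epsilon_a\leq0.3\,\theta\dist(u_a),\qquad\sum_{k>a}\sigma_k^2\leq4.25\dist(u_a)^2.
\end{equation}

\subsection{Parts (a) and (b)}

With $a=0$, the bound $X_t\leq2R$ shows that $u_t\in\mathcal B$. Convergence follows from \eqref{eq:tails} and Lemma \ref{lem:fejer}(iii). Since $\sigma_k$ is nonincreasing for $k\geq1$, we have $r_k^2\leq\sigma_k^2\leq4.25R^2/k$. By \eqref{eq:perturbed} and $\|P\Delta_k\|_{S^{-1}}\leq\|\Delta_k\|_P$, the left side of the bound in (a) is at most
\[
(r_k+\epsilon_k)^2\leq(1+\ell\bar r)^2r_k^2\leq5R^2/k.
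\]
For (b), nonexpansiveness and Lemma \ref{lem:fejer}(i) give $\tn{u_k-T^ku_0}\leq\sqrt2\sum_{j<k}\epsilon_j\leq9\theta R$.

\subsection{Part (c)}

If $r_0=0$ or $R=0$, all errors vanish by \eqref{eq:tails} and the claim is immediate. Otherwise define the positive nondecreasing sequence
\[
Y_0:=N(u_0),\qquad Y_{k+1}:=Y_k+\sqrt2K\rho^{-k-1}\epsilon_k.
\]
Lemma \ref{lem:fejer}(i) gives $N(u_{k+1})\leq\rho N(u_k)+\sqrt2K\epsilon_k$. Hence $\dist(u_k)\leq N(u_k)\leq\rho^kY_k$, and it remains to bound $Y_k/Y_0$.

Let $G_k:=\sum_{j=0}^{k-1}\rho^{-2j}$, with $G_0=0$. We claim that
\begin{equation}\label{eq:window}
G_k\sigma_k^2\leq17Y_k^2\qquad(k\geq1).
\end{equation}
Put $\omega:=1/(1-\rho^2)\geq2$ and $w:=\min\{k,\lceil\omega\rceil\}$. Then $G_k\leq w\rho^{-2(k-1)}$. Monotonicity of $\sigma_j$ and \eqref{eq:tails} with $a=k-w$ give $w\sigma_k^2\leq4.25\,\rho^{2(k-w)}Y_k^2$. The claim follows because $\rho^{-2(w-1)}\leq(1-1/\omega)^{-\omega}\leq4$.

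For $k\geq1$, define
\[
z_k:=\frac{(G_k-G_{k-1})\,\sigma_k^{5/2}}{85\sqrt{\bar r}},\qquad Z_k:=\sum_{j=1}^kz_j.
\]
For $1\leq j\leq k$, \eqref{eq:charge} and \eqref{eq:window} give $\sigma_j\leq\min\{\bar r,Y_k\sqrt{17/G_j}\}$. Comparing the sum with the integral of a nonincreasing function,
\begin{equation}\label{eq:Z}
Z_k\leq\frac1{85\sqrt{\bar r}}\int_0^\infty\min\big\{\bar r,\,Y_k\sqrt{17/G}\big\}^{5/2}dG=Y_k^2.
\end{equation}
Here the ranges below and above $G=17Y_k^2/\bar r^2$ contribute $17\sqrt{\bar r}\,Y_k^2$ and $68\sqrt{\bar r}\,Y_k^2$ to the integral.

Next, \eqref{eq:charge} implies $\epsilon_k^2\leq12.4\,\ell\sigma_k^{5/2}(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}})$, and $\rho^{-2k-2}\leq4(G_k-G_{k-1})$. Therefore, for $k\geq1$,
\[
(Y_{k+1}-Y_k)^2\leq\alpha_kz_k,\qquad\alpha_k:=8432\,K^2\ell\sqrt{\bar r}\,\big(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}}\big).
\]
The $\alpha_k$ telescope, and $\sum_k\alpha_k\leq8432K^2\ell\bar r\leq\beta^2$ with $\beta:=93K\theta$.

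Fix $t\geq1$ and let $\Lambda:=\log(Y_t/Y_1)$. By \eqref{eq:Z}, $Y_k^2\geq\max\{Y_1^2,Z_k\}$, and $Z_k\leq Y_t^2$ for $k<t$. Hence
\[
\sum_{k=1}^{t-1}\frac{z_k}{Y_k^2}\leq\int_0^{Y_t^2}\frac{dZ}{\max\{Y_1^2,Z\}}=1+2\Lambda.
\]
The Cauchy--Schwarz inequality then gives
\[
\Lambda\leq\sum_{k=1}^{t-1}\frac{Y_{k+1}-Y_k}{Y_k}\leq\beta\sqrt{1+2\Lambda},
\]
so $\Lambda\leq\beta+2\beta^2$. Finally, \eqref{eq:tails} gives $Y_1\leq Y_0+2K\epsilon_0\leq(1+K\theta)Y_0$. Altogether $\log(Y_t/Y_0)\leq94K\theta+2(93K\theta)^2\leq\log C(K\theta)$. \hfill$\blacksquare$

\section{Proofs of Corollaries \ref{cor:strong} and \ref{cor:halving}}

\begin{IEEEproof}[Proof of Corollary \ref{cor:strong}]
We first derive the DADMM contraction, following \cite{Shi,DengYin}. Let $Tu=(x',\phi')$, $y:=\nabla f(x')-\nabla f(x^*)$, and $b:=y^T(x'-x^*)$. Identity \eqref{eq:star} with zero error and $v=u^*$ reads
\begin{equation}\label{eq:exact}
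\tn{Tu-u^*}^2+\|x'-x\|_P^2+2b=2V(u).
\end{equation}
Strong convexity gives $m\|x'-x^*\|^2\leq b$, and cocoercivity gives $\|y\|^2\leq Mb$. Since $\phi'-\phi^*=-y-P(x'-x)$,
\begin{align*}
2V(Tu)&\leq\frac{c\Gamma_u^2}2\|x'-x^*\|^2+\frac2{c\gamma_o^2}\Big(\mu\|y\|^2+\frac\mu{\mu-1}\,\frac{c\Gamma_u^2}2\|x'-x\|_P^2\Big)\\
&\leq\delta^{-1}\big(2b+\|x'-x\|_P^2\big).
\end{align*}
With \eqref{eq:exact}, this gives $(1+\delta)V(Tu)\leq V(u)$.

Let $|x|$ denote the entrywise absolute value. Since $x^TL_ox\leq|x|^TL_u|x|$, we have $\gamma_o\leq\Gamma_u$ and $\delta<1$. Thus $\rho:=(1+\delta)^{-1/2}\geq2^{-1/2}$. The function
\[
N(u):=\max\big\{\tn{u-u^*},\ \rho^{-1}\sqrt{2V(u)}\big\}
\]
is $\sqrt2$-Lipschitz, because $\sqrt{2V(u)}$ is a seminorm of $u-u^*$ dominated by $\tn{\cdot}$. By \eqref{eq:exact} and the contraction of $V$, it satisfies $N(Tu)\leq\sqrt{2V(u)}\leq\rho N(u)$. Both bounds follow from \eqref{eq:transfer}, using $\rho N(u_0)\leq R$, $2V(u_k)\leq\rho^2N(u_k)^2$, and $s\|x_k-x^*\|^2\leq N(u_k)^2$.
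\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:halving}]
Let $N(u):=\max_{0\leq j<J}2^{j/J}\dist(T^ju)$. Since $T$ is nonexpansive and fixes $\U^*$, the function $N$ is $2$-Lipschitz and $\dist\leq N\leq2\dist$. On $\mathcal B$, the hypothesis gives
\[
N(Tu)=2^{-1/J}\max_{1\leq j\leq J}2^{j/J}\dist(T^ju)\leq2^{-1/J}N(u).
\]
The bound now follows from \eqref{eq:transfer}.

Suppose that $\sum_i\nabla^2f_i(\tilde x^*)\succ0$. Then $\U^*=\{u^*\}$. The map $T$ is continuously differentiable by the inverse function theorem. Its derivative at $u^*$ is the DADMM map for the costs $v\mapsto\frac12v^T\nabla^2f_i(\tilde x^*)v$, whose only optimal state is $0$. By Lemma \ref{lem:fejer}(iii) with zero errors, the powers of this derivative tend to zero. Hence some power $T^{J_0}$ at least halves the distance to $u^*$ on a ball of some radius $\varepsilon>0$ around $u^*$, and so do all higher powers. By Lemma \ref{lem:fejer} again, $\tn{T^ju-u^*}$ decreases to zero for each $u$. By Dini's theorem the convergence is uniform on $\mathcal B$. Choose $J\geq\max\{J_0,2\}$ so that this quantity is at most $\varepsilon/2$ on $\mathcal B$.
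\end{IEEEproof}

\section{Proof of Theorem \ref{thm:guard}}

\subsection{Energy of the guarded method}

By Lemma \ref{lem:key}, Step 5 can change $\tau_i$ only if $\|\Delta_{i,k}\|>s_i/(16L)$. The radii therefore always exceed $s_i/(32L)$. Each change makes the radius finite and at least halves it. So there is a $k_1$ such that no change occurs at any $k\geq k_1$, and then $\epsilon_k^2\leq b_k/4$.

The optimality condition of Step 2 is the first equation of \eqref{eq:dqm} with an additional term $w_k$ on the left. Its block $w_{i,k}$ is a nonnegative multiple of $\Delta_{i,k}$, and it vanishes unless the constraint of node $i$ is active. Since the radii never increase, $w_k^T\Delta_{k+1}\leq w_k^T\Delta_k$. Equation \eqref{eq:diff} acquires the term $w_{k+1}-w_k$, and
\[
\Delta_{k+1}^T(w_{k+1}-w_k)\geq w_{k+1}^T\Delta_{k+1}-w_k^T\Delta_k.
\]
Let $E_k:=\sigma_k^2+2w_k^T\Delta_k\geq0$. The derivation of \eqref{eq:E2}, which did not use \eqref{eq:test}, now gives
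\begin{equation}\label{eq:Eguard}
E_k-E_{k+1}\geq A_k+2b_k-2\sqrt{A_kb_k}\geq\tfrac13(A_k+b_k)\qquad(k\geq k_1).
\end{equation}

\subsection{Part (a)}

By \eqref{eq:Eguard}, $E_k$ is bounded. Hence $\Delta_k$ and $Qx_k$ are bounded. So is $w_k$, since $w_k^T\Delta_k\geq\frac s{32L}\sum_i\|w_{i,k}\|$. Moreover $A_k\to0$ and $b_k\to0$. It follows that $Q\Delta_k\to0$ and $e_k\to0$, and that $y_k\to0$ because $\|y_k\|^2\leq Mb_k$.

Let $h_k:=\nabla f(x_k)+\phi_k$. This sequence is bounded, since $h_{k+1}=e_k-w_k-P\Delta_k$. It also satisfies $h_{k+1}-h_k=y_k+Qx_{k+1}$. For each fixed integer $t\geq1$, summation gives
\[
h_{k+t}-h_k=t\,Qx_k+o(1)\qquad\text{as }k\to\infty.
\]
Thus $\limsup_k\|Qx_k\|\leq2\sup_j\|h_j\|/t$ for every $t$, and $Qx_k\to0$.

Consider $\mathcal L_k:=f(x_k)+\phi_k^Tx_k$, and let $\bar x_k$ be the orthogonal projection of $x_k$ onto $\ker Q$. Since $\phi_k^T\bar x_k=0$,
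\[
\mathcal L_k=f(x_k)+\nabla f(x_k)^T(\bar x_k-x_k)+h_k^T(x_k-\bar x_k)\geq f(\bar x_k)-\tfrac M2\|x_k-\bar x_k\|^2+h_k^T(x_k-\bar x_k).
\]
Here $f(\bar x_k)$ is at least the optimal value of \eqref{eq:problem}, and $x_k-\bar x_k\to0$. So $\mathcal L_k$ is bounded below. On the other hand, convexity gives
\[
\mathcal L_{k+1}-\mathcal L_k\leq h_{k+1}^T\Delta_k+x_{k+1}^TQx_k\leq-\|\Delta_k\|_P^2+o(1)=-r_k^2+o(1).
\]
Therefore $\liminf_kr_k=0$.

Choose any $k_0$ with $\ell r_{k_0}\leq1/144$. By \eqref{eq:stepsize}, a step with $\ell r_k\leq1.02/144$ has $\|\Delta_{i,k}\|<s_i/(32L)$ at every node. The constraints are thus inactive at $k_0$, and that step is a DQM step satisfying \eqref{eq:test}. By Lemma \ref{lem:energy}, unmodified DQM started at $u_{k_0}$ has $\ell r_k\leq1.02/144$ at all later times. All its steps are then feasible in Step 2, and the two methods coincide by induction.

\subsection{Part (b)}

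With these radii Step 5 never makes a change, so $k_1=0$ and $\sum_k(A_k+b_k)\leq3E_0$. Define
\[
\Omega_k:=\|\Delta_k\|_S^2+\|\Delta_{k+1}\|_S^2+\lambda^{-1}\|e_{k+1}-e_k-y_{k+1}-P\eta_k\|_{S^{-1}}^2.
\]
We have
\[
\|\Delta_k\|_S^2\leq\frac{2cd_{\max}}mb_k,\qquad\epsilon_k^2\leq\frac{b_k}4,\qquad\|y_k\|_{S^{-1}}^2\leq\frac Msb_k,\qquad\|P\eta_k\|_{S^{-1}}^2\leq A_k.
\]
Summing over $k$ gives
\begin{equation}\label{eq:Omega}
\sum_k\Omega_k\leq12E_0\Big(\frac{cd_{\max}}m+\frac{1+M/s}\lambda\Big).
\end{equation}
Some index $k\leq144^2\ell^2\sum_j\Omega_j$ satisfies $\ell\sqrt{\Omega_k}\leq1/144$. For this $k$, \eqref{eq:stepsize} shows that $w_k=w_{k+1}=0$. Then \eqref{eq:diff} holds and reads $Qx_{k+2}=e_{k+1}-e_k-y_{k+1}-P\eta_k$. Since $\lambda\|x\|_Q^2\leq\|Qx\|_{S^{-1}}^2$, we get $r_{k+1}^2\leq\Omega_k$, and we may take $k_0=k+1$.

It remains to bound $E_0$. From $\|x_1\|_Q^2\leq3\|x_0\|_Q^2+\frac32\|\Delta_0\|_Q^2$ we get $r_0^2\leq3\|x_0\|_Q^2+2\|\Delta_0\|_S^2$. Since $H_0\Delta_0+w_0=-g_0-S\Delta_0$,
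\[
E_0\leq3\|x_0\|_Q^2-2g_0^T\Delta_0\leq3\|x_0\|_Q^2+\sum_i\frac{s_i\|g_{i,0}\|}{8L}.
\]
Insert this in \eqref{eq:Omega} and use $12\cdot144^2<2.5\cdot10^5$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:sharp}}

For $m,a>0$, let $\varphi$ be the even function with $\varphi(0)=0$ and
\[
\varphi''(t)=m+L\max\{a-|t|,0\}.
\]
Its second derivative is bounded and $L$-Lipschitz. Also $\varphi'(a)=ma+La^2/2$ and $\varphi''(a)=m$.

Take $m:=s/4$ and $B:=2P+\frac12Q+mI\succ0$. Let $i$ be a node of minimum degree, with coordinate vector $\mathbf e_i$. Let $w$ minimize $w^TBw$ subject to $w_i=1$. Then $Bw=\beta\mathbf e_i$, where $0<\beta=w^TBw\leq B_{ii}=\frac32s$. Put $a:=2\beta/L$ and $v:=aw$. Assign the cost $\varphi$ to node $i$ and the cost $mt^2/2$ to every other node. Then
\[
\nabla f(v)=mv+\tfrac12La^2\mathbf e_i=mv+Bv,\qquad\nabla^2f(v)=mI.
\]
The sequence $x_k=(-1)^kv$, $\phi_k=\frac12(-1)^kQv$ satisfies the second equation of \eqref{eq:dqm}. Since $f$ is even, the left side of the first equation is
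\[
(-1)^k\big(mv+Bv-2mv-\tfrac12Qv-2Pv\big)=0.
\]
So this sequence is a DQM orbit of period two. Its first residual satisfies
\[
r_0^2=v^T(4P+3Q)v\leq6v^TBv=24\beta^3/L^2.
\]
Hence $\theta^4=\ell^2r_0^2\leq24(\beta/s)^3\leq81$.

For the last statement, take two nodes and any $m>0$. Give both nodes the cost $\varphi$ with $a:=2(4c+m)/L$, and let $v:=(a,a)$. Then $Qv=0$ and $Bv=(4c+m)v$, so again $\nabla f(v)=mv+Bv$ and $\nabla^2f(v)=mI$. The same orbit now starts from a consensus vector with $\phi_0=0$. As $m\to0$, $L\|\nabla f(v)\|\to32\sqrt2\,c^2<49c^2$. For small $m$, therefore, $c\,d_{\min}>\frac17\sqrt{L\|\nabla f(x_0)\|}$. \hfill$\blacksquare$

\end{document}
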